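# A cube-root law for inexact proximal Newton methods with self-concordant barriers

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how fast the proximal Newton method can be when the errors permitted by the residual test of Li, Andersen, and Vandenberghe, and the stepsizes in $[0,1]$, are chosen in the most favorable way. The cost function is a $\nu$-self-concordant barrier plus a closed convex function, and the method starts at the analytic center with optimality gap $\Delta$. For fixed $\nu$, relative tolerance $\epsilon\le 1/2$, and large $\Delta$, the number of iterations needed to reach constant accuracy on the hardest problem is of order $\min\{\Delta,\Delta^{1/3}\epsilon^{-4/3}\}$. The lower bound comes from an $\ell_1$-penalized problem on the unit disk, and holds even if residuals and stepsizes are selected with knowledge of the solution. The upper bound is attained by an explicit rule for the residual. Inexact steps can therefore be faster than exact steps, but in general they remain exponentially slower than path following. For sparse inverse covariance selection of order $p$, with a fixed positive tolerance and a diagonal starting point, the same rule reaches constant accuracy in $O(\sqrt p\log(2p\kappa))$ iterations, where $\kappa$ is the condition number of the estimated correlation matrix.

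**Keywords** Proximal Newton method, inexact steps, self-concordant barrier, lower bound, covariance selection

## 1 Introduction

Consider the problem

$$\text{minimize}\quad f(x)=g(x)+h(x),\tag{1}$$

where $g$ is self-concordant and $h$ is closed and convex. The *proximal Newton method* [8, 16] updates $x:=x+\alpha v$, where $v$ approximately solves the subproblem

$$\text{minimize}\quad \nabla g(x)^Tv+\tfrac12v^T\nabla^2g(x)v+h(x+v).\tag{2}$$

Li, Andersen, and Vandenberghe [9] accept a step $v$ if it has a residual $r$ with

$$r\in\nabla g(x)+\nabla^2g(x)v+\partial h(x+v),\qquad \|r\|_{x*}\le(1-\theta)\|v\|_x.\tag{3}$$

Here $\theta\in(0,1]$, $\|v\|_x=(v^T\nabla^2g(x)v)^{1/2}$, and $\|\cdot\|_{x*}$ is the dual norm. We call such a step *$\theta$-admissible* and write $\epsilon=1-\theta$. A sequence in $\mathbf{dom}\,f$ is $\theta$-admissible if

$$x^{k+1}=x^k+\alpha_kv^k,\qquad 0\le\alpha_k\le1,$$

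with $v^k$ $\theta$-admissible at $x^k$. The damped method and the backtracking method of [9] both generate such sequences. For fixed $\theta$, the analysis in [9] bounds the length of their initial phase by a multiple of $\Delta=f(x^0)-f^\star$, where $f^\star$ is the optimal value.

That paper closes by asking for good strategies to control the accuracy of the subproblems, and for methods with the lower complexity of path following. Our subject is the connection between these questions: how far can the bound $O(\Delta)$ be improved by *any* use of the freedom in (3)?

We answer this when $g$ is a $\nu$-self-concordant barrier and $x^0$ is its minimizer, the *analytic center*. For each problem, take the shortest $\theta$-admissible sequence that reaches $f(x)-f^\star\le1/16$. For fixed $\nu$, $\theta\in[1/2,1]$, and large $\Delta$, we show that its length on the hardest problem with initial gap $\Delta$ is

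$$\Theta\left(\min\left\{\Delta,\ \frac{\Delta^{1/3}}{(1-\theta)^{4/3}}\right\}\right).\tag{4}$$

With exact steps, the linear bound therefore cannot be improved by any choice of stepsizes in $[0,1]$. With a fixed positive tolerance it can be improved to a cube root, and no further.

We also show that the dependence on the barrier parameter is $\nu^{1/6}$, for fixed $\theta<1$, large $\Delta/\nu$, and steps confined to the Dikin ellipsoid. For affine $h$, and for homogeneous problems such as covariance selection, the cube root can be replaced by a logarithmic term.

Previous analyses of inexact Newton steps for self-concordant functions [2, 9, 14] treat the error as a perturbation and bound the harm it can do. The sharp stepsize results in [5, 6] concern a single exact step. The closest results on faster global convergence come from path following. Tran-Dinh, Kyrillidis, and Cevher [15, 17] vary the weight of $h$ in (2) and obtain iteration bounds of order $\sqrt\nu$ times a logarithm. Dvurechensky and Nesterov [3] obtain $\sqrt\Delta$, up to a logarithmic factor, for smooth self-concordant functions that need not be barriers. Our lower bound shows that proximal path following cannot be imitated within (3), even for $\nu=1$. In this respect it differs from the lower bound in [1], which applies to path following itself and requires growing dimension.

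The mechanism in our example, iterates that are held close to a curved boundary, is familiar from the examples of Powell [13] and Wächter and Biegler [18]. We are not aware of an earlier result that optimizes over the residuals in (3).

Section 2 collects the facts we need. Section 3 proves the lower bounds and section 4 the matching upper bound. Section 5 treats affine and homogeneous problems, including covariance selection.

## 2 Admissible steps for self-concordant barriers

We assume that (1) has a solution $x^\star$ and that $x^0\in\mathbf{dom}\,f$. In theorems and proofs, $O(\cdot)$ hides absolute constants only.

### 2.1 Self-concordant barriers

The function $g$ is closed and self-concordant, with open domain and positive definite Hessian. For some $\nu\ge1$ it satisfies

$$\|\nabla g(x)\|_{x*}\le\sqrt\nu\qquad\text{for all }x\in\mathbf{dom}\,g.$$

Moving a linear term from $g$ to $h$ does not change (3), so linear terms are included in $h$.

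We use the following standard properties; see [10, 12] and [9, section 2.1]. Suppose $x\in\mathbf{dom}\,g$ and $a=\|y-x\|_x<1$.

– *Dikin ellipsoid and change of norm.* We have $y\in\mathbf{dom}\,g$, and

$$\|\cdot\|_y\le\frac{\|\cdot\|_x}{1-a},\qquad \|\cdot\|_{y*}\le\frac{\|\cdot\|_{x*}}{1-a}.\tag{5}$$

– *Gradient.*

$$\|\nabla g(y)-\nabla g(x)-\nabla^2g(x)(y-x)\|_{x*}\le\frac{a^2}{1-a}.\tag{6}$$

– *Function value.* If $a\le0.68$, then

$$g(y)\le g(x)+\nabla g(x)^T(y-x)+a^2.\tag{7}$$

### 2.2 Residuals

For a step $v$ with residual $r$, let $s\in\partial h(x+v)$ be the corresponding subgradient, and define

$$z=\nabla g(x)+s=r-\nabla^2g(x)v.$$

If $v$ is $\theta$-admissible, then

$$z^Tv\le-\theta\|v\|_x^2,\qquad \|z\|_{x*}\le2\|v\|_x.\tag{8}$$

If two steps $v,\tilde v$ at $x$ have residuals $r,\tilde r$, monotonicity of $\partial h$ gives $\|v-\tilde v\|_x^2\le(r-\tilde r)^T(v-\tilde v)$. Hence

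$$\|v-\tilde v\|_x\le\|r-\tilde r\|_{x*}.\tag{9}$$

We also use two results from [9].

– *Termination* [9, theorem 1 and (24)]. If $v$ is $0.99$-admissible and $\|v\|_x\le1/4$, then $f(x+v)-f^\star\le1/16$.

– *Damped steps* [9, theorem 3]. An exact step with stepsize $1/(1+\|v\|_x)$ decreases $f$ by at least $\|v\|_x-\log(1+\|v\|_x)$.

Thus exact steps reach accuracy $1/16$ in $O(1+\Delta)$ iterations. Once $\|v\|_x\le1/4$, the local convergence theory of [9, section 3.1] applies, so we study only the initial phase.

## 3 Lower bounds

Fix $\theta\in(0,1]$ and $t\ge2000$, and define on $\mathbf R^2$

$$g(x)=-\log(1-x_1^2-x_2^2),\qquad h(x)=t\left(\frac{17}{\theta}\left|x_1-\frac12\right|-x_2\right).\tag{10}$$

The function $g$ is a barrier with $\nu=1$, and its analytic center is $x^0=0$.

Informally, at distance $u$ from the upper boundary the linear term limits the stepsize to about $1/(tu)$, and the curvature of the circle limits it to about $\sqrt u$. The best compromise is $t^{-1/3}$. The proof must also exclude steps that overshoot the kink of $h$, and show that a small tolerance makes it costly to maintain this distance.

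### 3.1 Local coordinates

Define

$$R=\sqrt{1-x_1^2},\qquad u=R-x_2,\qquad \sigma=R^2-x_2^2=u(2R-u),\qquad q=R^2+x_2^2.$$

The function $u$ is concave, and positive on the open disk. We will show that the iterates remain for a long time in

$$\Omega=\{x\mid |x_1|\le1/4,\ 0<u\le1\}.$$

The Hessian is $\nabla^2g(x)=2I/\sigma+4xx^T/\sigma^2$. The vectors $w_\parallel=(1,-2x_1x_2/q)$ and $w_\perp=(0,1)$ are orthogonal in the inner product it defines, and

$$\|w_\parallel\|_x^2=\frac2\sigma\left(1+\frac{2x_1^2}{q}\right),\qquad \|w_\perp\|_x^2=\frac1{u^2}+\frac1{(2R-u)^2},\qquad \nabla g(x)^Tw_\parallel=\frac{2x_1}{q}.$$

On $\Omega$ we have $R\ge0.968$, $q\ge15/16$, and $0.93\le2R-u\le2$. Therefore

$$\frac1{\sqrt u}\le\|w_\parallel\|_x\le\frac2{\sqrt u},\qquad \frac1u\le\|w_\perp\|_x\le\frac2u.\tag{11}$$

We write a step as $v=v_1w_\parallel+\eta w_\perp$. The orthonormal coordinates of $v$ and $z$ are

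$$v_\parallel=v_1\|w_\parallel\|_x,\qquad v_\perp=\eta\|w_\perp\|_x,\qquad z_\parallel=\frac{z^Tw_\parallel}{\|w_\parallel\|_x},\qquad z_\perp=\frac{z^Tw_\perp}{\|w_\perp\|_x}.$$

The residual has coordinates $(z_\parallel+v_\parallel,\ z_\perp+v_\perp)$. Since $s_2=-t$ and $\|\nabla g(x)\|_{x*}\le1$,

$$tu/2-1\le-z_\perp\le tu+1.\tag{12}$$

Two scales appear in the analysis:

$$\bar u=\max\{1/t,(\epsilon/t)^{2/3}\},\qquad \rho=t\bar u^2=\max\{1/t,\epsilon^{4/3}t^{-1/3}\}.$$

They satisfy $1/t\le\bar u\le\rho$, $\epsilon\le t\bar u^{3/2}$, and $\bar u\le t^{-2/3}<1/144$.

### 3.2 One step

**Lemma 1** *Suppose $x\in\Omega$ and $v$ is $\theta$-admissible for (10).*

*(a) If $u\ge t^{-2}$, then $\min\{1/4,tu/2\}\le v_1\le3/4$.*

*(b) If $u\ge16\bar u$, then $\eta\ge tu^2/10$.*

*(c) In all cases, $\theta\eta\ge-10\rho|v_1|-\rho^2$.*

*Proof* If $x_1+v_1=1/2$, part (a) is immediate. Otherwise $|s_1|=17t/\theta$, and

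$$z^Tw_\parallel=s_1+\frac{2tx_1x_2}{q}+\frac{2x_1}{q}.$$

The last two terms have total magnitude at most $0.26t+0.54\le t$. Thus $z_\parallel$ has the sign of $x_1+v_1-1/2$, and $|z_\parallel|\ge8t\sqrt u/\theta$. For $t^{-2}\le u\le1$, the bound (12) gives

$$|z_\perp|\le2t\sqrt u\le\theta|z_\parallel|/4.$$

From (8) we obtain $\|v\|_x\ge|z_\parallel|/2$ and

$$-z_\parallel v_\parallel\ge\|v\|_x\left(\theta\|v\|_x-|z_\perp|\right)\ge\theta z_\parallel^2/8.$$

Hence $v_1$ and $x_1+v_1-1/2$ have opposite signs, which means $0<v_1<1/2-x_1\le3/4$. Moreover $v_\parallel\ge t\sqrt u$, so $v_1\ge tu/2$ by (11). This proves (a).

Condition (3) implies $|z_\perp+v_\perp|\le\epsilon(|v_\parallel|+|v_\perp|)$. With (11) and (12), this gives

$$v_\perp+\epsilon|v_\perp|\ge\frac{tu}2-1-\frac{2\epsilon|v_1|}{\sqrt u}.\tag{13}$$

If $u\ge16\bar u$, then $|v_1|\le1$ by (a), $1\le tu/16$, and $2\epsilon/\sqrt u\le tu/32$. The right-hand side of (13) is then at least $13tu/32$. It follows that $v_\perp\ge tu/5$, and (11) gives (b).

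For (c) we can assume $\eta<0$, so that $u<16\bar u$ by (b). The left-hand side of (13) is now $\theta v_\perp$. Since $|\eta|\le u|v_\perp|$,

$$\theta|\eta|\le2\epsilon\sqrt u\,|v_1|+u(1-tu/2).$$

The first term is at most $8\epsilon\sqrt{\bar u}\,|v_1|\le8\rho|v_1|$. The second is at most $\rho^2$ if $u<t^{-2}$. Otherwise, by (a), it is at most $\min\{u,1/(2t)\}\le2v_1/t\le2\rho v_1$. □

Now suppose $x^+=x+\alpha v$ lies in the disk, with $0\le\alpha\le1$. Write $u^+=u(x^+)$ and $\xi=\alpha|v_1|$. The second derivative of $R$ with respect to $x_1$ is at most $-1$, so

$$\begin{aligned}
u^+&\le u-\alpha\left(\frac{x_1v_1}{R}+v_2\right)-\frac{\xi^2}2\\
&=u-\alpha\eta-\frac{\alpha v_1x_1u^2}{Rq}-\frac{\xi^2}2\\
&\le u-\alpha\eta+\frac{\xi u^2}3-\frac{\xi^2}2.
\end{aligned}$$

Line 2 uses $q-2Rx_2=u^2$. Parts (a) and (b) of the lemma show that

$$u^+\le u-\frac{\alpha tu^2}{12}-\frac{\xi^2}2\qquad\text{if }u\ge16\bar u.\tag{14}$$

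If $u<16\bar u$, then $u^2/3\le\rho$. With $S=11\rho/\theta$, part (c) and $\alpha\le1$ give $u^+\le u+S\xi+S^2-\xi^2/2$. In both cases,

$$u^+\le u+2S^2-\xi^2/4.\tag{15}$$

### 3.3 Number of iterations

**Theorem 1 (All residuals and stepsizes)** *For problem (10) with $x^0=0$, the initial gap satisfies $8.5t/\theta\le\Delta\le9.5t/\theta$. Every $\theta$-admissible sequence satisfies $f(x^N)-f^\star>\Delta/3$ whenever*

$$N\le10^{-6}\,\theta^2\min\left\{\Delta,\ \frac{\Delta^{1/3}}{(1-\theta)^{4/3}}\right\}.\tag{16}$$

*For $\theta=1$ the minimum is interpreted as $\Delta$.*

*Proof* We have $f(0)=8.5t/\theta$ and $-t\le f^\star\le f(1/2,1/2)\le0$. This gives the bounds on $\Delta$. On $\Omega$,

$$f(x)-f^\star\ge4.25t/\theta-t>\Delta/3.$$

It is therefore sufficient to show that $x^N\in\Omega$, and we can assume $N\ge1$. Since $t\ge\theta\Delta/9.5$, condition (16) implies $N\le1/(4096S)$.

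Let $u_k=u(x^k)$. Let $j$ be the first index with $u_j<144\bar u$, or $j=N$ if there is no such index up to $N$. We show by induction that $x^k\in\Omega$ and $0\le x_1^k\le1/8$ for $k\le j$.

Suppose this holds up to an index $k<j$. By (14), $1/u_{i+1}\ge1/u_i+\alpha_it/12$ for $i\le k$. Also $\alpha_k<12/(tu_k)$, because $u_{k+1}>0$. Hence

$$\sum_{i=0}^k\alpha_i\le\frac{24}{tu_k}\le\frac16.$$

Lemma 1(a) gives $0\le x_1^{k+1}\le1/8$, and (14) gives $u_{k+1}\le1$. This completes the induction.

Next let $j<k\le N$, and suppose $x^j,\ldots,x^{k-1}\in\Omega$. Summing (15), with $u_j<144\rho\le14S$, gives

$$u_k+\frac14\sum_{i=j}^{k-1}\xi_i^2\le14S+2S^2N\le15S<1.$$

By the Cauchy–Schwarz inequality, $|x_1^k-x_1^j|\le\sqrt{60SN}<1/8$. Therefore $x^k\in\Omega$. □

Since $\Delta$ depends continuously on $t$, the theorem covers every $\Delta\ge19000/\theta$. It does not assume that $f$ decreases along the sequence.

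A scaled version of the example gives the dependence on $\nu$ for methods that, like the damped method, stay in the Dikin ellipsoid.

**Theorem 2 (Steps in the Dikin ellipsoid)** *Multiply both functions in (10) by $\nu\ge1$, and let $\Delta$ be the resulting gap at $x^0=0$. Every $\theta$-admissible sequence with $\|x^{k+1}-x^k\|_{x^k}\le1$ for all $k$ satisfies $f(x^N)-f^\star>\Delta/3$ whenever*

$$N\le\nu^{1/6}(\theta\Delta)^{1/3}/210.$$

*Proof* The scaled barrier has parameter $\nu$, and scaling does not change the admissible steps. Define $j$ as in the previous proof, so that $x^j\in\Omega$ and $|x_1^j|\le1/8$.

For a step from a point of $\Omega$, the length restriction and (11) give $\xi\le\sqrt{u/\nu}$. The point $x-\alpha v$ lies in the closed disk, so concavity of $u$ gives $u^+\le2u$. By (14), $u$ can increase only when $u<16\bar u$. Consequently $u_k\le144\bar u$ for $k\ge j$, as long as the preceding iterates are in $\Omega$.

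The horizontal displacement after iteration $j$ is then at most $12Nt^{-1/3}\nu^{-1/2}$. This is less than $1/8$, because $t\ge\theta\Delta/(9.5\nu)$. By induction, $x^N\in\Omega$. □

*Comparison with path following.* Problem (10) is easy if the weight of $h$ may change. We recall the usual argument, in the spirit of [15, 17]. Suppose $g+Ah$ has a subgradient at $x$ of dual norm at most $1/4$. By (9), (6), and (5), an exact unit step for $g+Ah$ reduces this bound to $1/9$. Since $\nu=1$, the weight $A$ can then be multiplied by any factor in $[1,9/8]$ without exceeding $1/4$. At the origin we can take $A$ of order $1/\Delta$. Hence $A=1$ is reached in $O(\log\Delta)$ iterations.

*The restriction $\alpha\le1$.* Both algorithms in [9] satisfy this restriction, and for $\theta<1$ it cannot be dropped from theorem 1. One exact step from the origin can end arbitrarily close to the circle. As $x$ approaches the circle, the vector $v=(x^\star-x)/\|x^\star-x\|_x$ satisfies $\nabla g(x)^Tv\to-1$, while $\|s\|_{x*}\to0$. Its residual therefore tends to zero in the dual norm. A method that knows $x^\star$ could then finish with one very large stepsize.

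## 4 Proximal Newton method with prescribed residuals

To attain the lower bound we aim the residual at a target with two components. The first is a multiple of $-\nabla g(x)$ and acts as a centering term, as in interior-point methods [4]. The second cancels the error left by the previous iteration, in the manner of error feedback for gradient methods [7].

**Algorithm 4.1.** *Proximal Newton algorithm with prescribed residuals.*

**Input:** $x=x^0\in\mathbf{dom}\,f$, the barrier parameter $\nu$, and $\theta\in(0,1)$. Set $\delta=(1-\theta)/100$, $\mu=\delta^2/\sqrt\nu$, and $d=0$.

**Repeat:**

1. Compute a $(1-\delta)$-admissible step $\tilde v$ and set $\lambda=\|\tilde v\|_x$. If $\lambda\le1/4$, return $x+\tilde v$.
2. Set $\alpha=\delta/\lambda$, $\beta=\max\{\alpha,\mu\}$, and
$$\bar r=-\frac1\alpha\big((\beta-\alpha)\nabla g(x)+(1-\beta)d\big).$$
3. Compute a step $v$ with a residual $r$ that satisfies $\|r-\bar r\|_{x*}\le\delta\lambda$.
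4. Set
$$d:=\nabla g(x+\alpha v)-\nabla g(x)-\alpha\nabla^2g(x)v+\alpha(r-\bar r),\qquad x:=x+\alpha v.$$

Step 3 is an approximate solution of (2) with $\nabla g(x)$ replaced by $\nabla g(x)-\bar r$. An iteration thus requires two inexact subproblem solutions with the same Hessian. The algorithm does not use $\Delta$ or $x^\star$.

Let $N$ be the number of times step 4 is executed. By section 2.2, the returned point has accuracy $1/16$. To describe general starting points we define

$$K=\sup\{\|\nabla g(x^0)\|_{x*}\mid f(x)\le f(x^0)\},\qquad L=\log\frac{\Delta+\nu+K}{\delta}.$$

The sublevel set is compact, so $K$ is finite. At the analytic center, $K=0$.

**Theorem 3 (Prescribed residuals)** *The iterates of algorithm 4.1, followed by the returned point, form a $\theta$-admissible sequence. If $x^0$ is the analytic center, then*

$$N=O\left(\frac{\nu^{1/6}(\Delta+\nu)^{1/3}}{(1-\theta)^{4/3}}\right).\tag{17}$$

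*For any other $x^0\in\mathbf{dom}\,f$, the bound holds with an additional term $O(\sqrt\nu\,L/(1-\theta)^2)$.*

Together with theorem 1 and the $O(1+\Delta)$ bound for exact steps, this proves (4). The proof occupies the rest of the section.

### 4.1 Admissibility and descent

The subgradient $s$ associated with step 3 defines an affine minorant of $h$ and a linearization error,

$$\ell(y)=h(x+v)+s^T(y-x-v),\qquad e=h(x)-\ell(x)\ge0.$$

A superscript $+$ denotes a value at the next iteration. Note that $\delta\le0.01$, and that $\lambda>1/4$ and $\alpha\le\beta\le0.04$ whenever step 4 is executed.

**Lemma 2** *At every iterate, $\|d\|_{x*}\le3\delta^2$. Each step $v$ is $\theta$-admissible and satisfies*

$$\|v\|_x\le1.06\lambda,\qquad \|z\|_{x*}\le1.11\lambda,\qquad 0.83\lambda^2\le-z^Tv\le1.18\lambda^2,\tag{18}$$

$$f(x^+)\le f(x)-\alpha\left(e+\tfrac34\lambda^2\right).\tag{19}$$

*Proof* Assume $\|d\|_{x*}\le3\delta^2$, as is true initially. Since $\beta-\alpha\le\mu$, we have $\|\bar r\|_{x*}\le4\delta\lambda$ and $\|r\|_{x*}\le5\delta\lambda$. By (9), $\|v-\tilde v\|_x\le6\delta\lambda$, so

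$$0.94\lambda\le\|v\|_x\le1.06\lambda.$$

Admissibility and (18) follow, using $z=r-\nabla^2g(x)v$. The bounds (5) and (6) give

$$\|d^+\|_{x^+*}\le\frac1{1-1.06\delta}\left(\frac{(1.06\delta)^2}{1-1.06\delta}+\delta^2\right)\le3\delta^2.$$

Convexity of $h$ gives $h(x^+)\le h(x)+\alpha(s^Tv-e)$. Adding (7), we obtain

$$f(x^+)\le f(x)-\alpha e+\alpha z^Tv+\alpha^2\|v\|_x^2,$$

and (19) follows from (18). □

Summing (19) shows that the algorithm terminates, and that

$$\sum_{k<N}\left(\alpha_ke_k+\tfrac34\delta\lambda_k\right)\le\Delta,\qquad N\le\frac{16\Delta}{3\delta},\qquad \alpha_k\ge\frac{3\delta^2}{4\Delta}.\tag{20}$$

### 4.2 An increasing dual quantity

We average the minorants $\ell_k$, as in dual averaging with a barrier [11]. Define $A_0=0$, $m_0=0$, and

$$A_{k+1}=(1-\beta_k)A_k+\alpha_k,\qquad m_{k+1}=(1-\beta_k)m_k+\alpha_k\ell_k.$$

For $k\ge1$ we have $\alpha_{k-1}\le A_k\le1$, and $\bar\ell_k=m_k/A_k$ is an affine minorant of $h$. We denote its gradient by $\bar s_k$.

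The definitions of $\bar r$ and $d^+$ give

$$\nabla g(x^+)-d^+=(1-\beta)(\nabla g(x)-d)-\alpha s.$$

By induction,

$$\nabla g(x^k)+\nabla m_k=d_k+\Big(\prod_{i<k}(1-\beta_i)\Big)\nabla g(x^0).\tag{21}$$

Let $k_0$ be the least positive integer with $(1-\mu)^{k_0}K\le\delta^2$. For $k\ge k_0$, the right-hand side of (21) has dual norm at most $4\delta^2$ at $x^k$. For $k\ge1$ define

$$P_k=\sqrt\nu\left(\frac1{A_k}-1\right),\qquad D_k=g(x^k)+\bar\ell_k(x^k)-2P_k^2.$$

Clearly $D_k\le f(x^k)$. The next lemma shows that small stepsizes force $D_k$ to increase rapidly.

**Lemma 3** *For $k_0\le k<N$,*

$$D_{k+1}-D_k\ge\frac{\delta^2}{4\alpha_kA_{k+1}},\tag{22}$$

$$A_{k+1}(D_{k+1}-D_k)+f(x^k)-f(x^{k+1})\ge\alpha_k\big(f(x^k)-D_k\big).\tag{23}$$

*Proof* We omit the index $k$ and define

$$\gamma=\frac{\alpha}{A^+},\qquad Q=\sqrt\nu\left(\frac\beta\alpha-1\right),\qquad \bar z=\nabla g(x)+\bar s,\qquad b=\ell(x)-\bar\ell(x).$$

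Then $\alpha\le\gamma\le1$ and $0\le Q\le\delta\lambda$, and the recursions take the form

$$\bar\ell^+=(1-\gamma)\bar\ell+\gamma\ell,\qquad P^+=(1-\gamma)P+\gamma Q.$$

From (21),

$$\|\bar z\|_{x*}\le P+4\delta^2/A.\tag{24}$$

Since $1/A\le1+P$ and $\lambda>1/4$, this gives $|\bar z^Tv|\le1.07P\lambda+0.002\lambda^2$. We apply the inequality $1.07a\lambda\le2a^2+0.144\lambda^2$ with $a=P$ and with $a=P-Q$, and obtain

$$|\bar z^Tv|\le2P^2+0.15\lambda^2,\qquad |\bar z^Tv|\le2(P-Q)^2+0.16\lambda^2.\tag{25}$$

Because $\ell(x+v)=h(x+v)\ge\bar\ell(x+v)$, we have

$$b\ge\bar z^Tv-z^Tv.\tag{26}$$

With (18) and (25), this implies $b+2P^2\ge0.68\lambda^2$.

Convexity of $g$ gives

$$g(x^+)+\bar\ell^+(x^+)\ge g(x)+\bar\ell(x)+\gamma b+\alpha\big((1-\gamma)\bar z+\gamma z\big)^Tv.$$

We also have $(P^+)^2=(1-\gamma)P^2+\gamma Q^2-\gamma(1-\gamma)(P-Q)^2$. Therefore

$$\begin{aligned}
\frac{D^+-D}{\gamma}&\ge b+2P^2-2Q^2+\alpha z^Tv+(1-\gamma)\big(2(P-Q)^2-|\bar z^Tv|\big)\\
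&\ge b+2P^2-\lambda^2/4\\
&\ge\lambda^2/4.
\end{aligned}$$

Line 1 uses $\alpha\le\gamma$. Line 2 uses (25), $2Q^2\le0.0002\lambda^2$, and $\alpha z^Tv\ge-0.048\lambda^2$.

Line 3 is (22). To obtain (23), multiply line 2 by $\alpha$, add (19), and note that $f(x)-D=e+b+2P^2$. □

For $k_0\le k\le N$ we measure progress relative to the last iterate:

$$F_k=f(x^k)-f(x^N),\qquad W_k=f(x^N)-D_k,\qquad V_k=A_kW_k+F_k.$$

Then $0\le F_k\le\Delta$. By (22), $W_k$ is decreasing, and $W_N\ge0$. Inequality (23) can be written as

$$V_{k+1}\le(1-\beta_k)A_kW_k+(1-\alpha_k)F_k.\tag{27}$$

**Lemma 4** *For $k_0\le j\le N$,*

$$V_j\le2\Delta+3j\delta(\sqrt\nu+K)+\frac{2\nu}{A_j}\le\frac{21\Delta(\nu+K)}{\delta^2}.\tag{28}$$

*Proof* Let $\Gamma_k=A_kh(x^k)-m_k(x^k)$, which is nonnegative. Since $z^Tv\le0$,

$$h(x^+)-h(x)\le\alpha s^Tv\le-\alpha\nabla g(x)^Tv\le1.06\,\delta\sqrt\nu.$$

By (21) and (5),

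$$|m^+(x^+)-m^+(x)|\le1.08\,\delta(\sqrt\nu+3\delta^2+K).$$

Hence $\Gamma^+\le(1-\beta)\Gamma+\alpha e+3\delta(\sqrt\nu+K)$. With $\Gamma_0=0$ and (20), this gives $\Gamma_j\le\Delta+3j\delta(\sqrt\nu+K)$.

The first inequality in (28) now follows from $V_j\le\Gamma_j+2A_jP_j^2+\Delta$. The second follows from (20) and $A_j\ge\alpha_{j-1}$. □

### 4.3 Global convergence

The cube root comes from Hölder's inequality with three factors. A related argument with two factors gives the square root in [3].

**Lemma 5** *For $k_0\le j\le N$,*

$$N-j=O\left(\nu^{1/6}\delta^{-4/3}(V_j+\Delta+1)^{1/3}\right).$$

*Proof* For $k\ge j$ define

$$\tau_k=A_j+\sum_{i=j}^{k-1}\alpha_i,\qquad a_j=A_j,\qquad a_{k+1}=(1-\alpha_k)a_k+\alpha_k.$$

By induction, $A_k\le a_k\le\tau_k$ and $1-a_k\le\exp(-\tau_k)$. Since $D_{k+1}\ge D_k$, we can replace $A_{k+1}$ by $a_{k+1}$ in (23). The result is

$$a_{k+1}W_{k+1}+F_{k+1}\le(1-\alpha_k)(a_kW_k+F_k).$$

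Thus $a_kW_k\le V_j\exp(1-\tau_k)$, and

$$W_k\le\frac{3V_j}{\exp(\tau_k)-1}.\tag{29}$$

For each integer $i$, let $I_i$ be the set of indices $k\in[j,N)$ with $2^i\le\tau_k<\tau_{k+1}<2^{i+1}$. These indices are consecutive, and

$$\sum_{k\in I_i}\alpha_k\le2^i,\qquad \sum_{k\in I_i}A_{k+1}\le\frac{4\cdot2^i}{\mu},\qquad \sum_{k\in I_i}\frac1{\alpha_kA_{k+1}}\le\frac{12V_j}{\delta^2(\exp(2^i)-1)}.$$

The second bound follows by summing $\mu A_{k+1}\le A_k-A_{k+1}+2\alpha_k$ and using $A_k\le\tau_k$. The third follows from (22) and (29). By Hölder's inequality, $|I_i|^3$ is at most the product of the three sums:

$$|I_i|^3\le\frac{48\sqrt\nu\,V_j}{\delta^4}\cdot\frac{4^i}{\exp(2^i)-1}.$$

The cube roots of the last factor have a finite sum over all integers $i$. Therefore $\sum_i|I_i|$ satisfies the claimed bound.

At each remaining index, $\tau_k$ crosses a power of two. By (20), $\tau_j\ge3\delta^2/(4\Delta)$ and $\tau_N\le1+4\delta N\le1+22\Delta$. The number of crossings is therefore $O(\log((1+\Delta)/\delta))$, which also satisfies the bound. □

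*Proof of theorem 3* Admissibility follows from lemma 2 and step 1.

Suppose $x^0$ is the analytic center, so that $K=0$ and $k_0=1$. Take $j=\lceil\sqrt\nu/\delta\rceil$. This number is within the bound (17), so we can assume $N\ge j$. Since $\beta_k\le\alpha_k+\mu$,

$$A_{k+1}\ge(1-\mu)A_k+\alpha_k(1-A_k).$$

If $A_k\ge1/2$ for some $k\le j$, this gives $A_j\ge(1-\mu)^j/2$. Otherwise it gives $A_j\ge\frac12(1-\mu)^j\sum_{k<j}\alpha_k$. We have $(1-\mu)^j\ge0.98$, and by (20) and the Cauchy–Schwarz inequality,

$$\sum_{k<j}\alpha_k\ge\frac{\delta j^2}{\sum_{k<j}\lambda_k}\ge\frac{3\nu}{4\Delta}.$$

In both cases $\nu/A_j\le3(\Delta+\nu)$. Lemma 4 gives $V_j\le12(\Delta+\nu)$, and lemma 5 gives (17).

For a general starting point, $k_0=O(L/\mu)$. From (27), $\beta_k\ge\mu$, and $F_k\le\Delta$, we obtain

$$V_{k+1}-\Delta\le(1-\mu)(V_k-\Delta).$$

By (28), within $O(L/\mu)$ further iterations either the algorithm terminates or it reaches an index $j$ with $V_j\le2\Delta$. We apply lemma 5 at that index. □

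## 5 Homogeneous problems and covariance selection

### 5.1 Logarithmic iteration bounds

The barrier $g$ is *logarithmically homogeneous* if its domain is a cone and $g(ax)=g(x)-\nu\log a$ for $a>0$. In that case $\|x\|_x^2=\nu$ [12, section 2.3].

**Theorem 4** *Suppose that $h$ is affine, or that $g$ is logarithmically homogeneous and $h(ax)=ah(x)$ for all $a>0$. Then, from any $x^0\in\mathbf{dom}\,f$, algorithm 4.1 terminates with*

$$N=O\left(\frac{\sqrt\nu\,L}{(1-\theta)^2}\right).$$

*Proof* Let $k_0\le k<N$, and use the notation of lemma 3. If $h$ is affine, then $b=0$. In the homogeneous case all the minorants are linear, so $b=(z-\bar z)^Tx$. In both cases,

$$b\le\sqrt\nu\,(\|z\|_{x*}+\|\bar z\|_{x*}).$$

Set $B=\sqrt\nu+\|\bar z\|_{x*}$. From (18) and (26),

$$0.83\lambda^2\le\sqrt\nu\,(1.11\lambda+\|\bar z\|_{x*})+1.06\lambda\|\bar z\|_{x*}\le1.11B\lambda+B^2/4.$$

Hence $\lambda\le1.6B$, and (24) gives $\lambda\le2\sqrt\nu/A$. It follows that $\alpha\ge50\mu A$.

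If $\beta=\mu$, then $A^+\ge(1+49\mu)A$. If $\beta=\alpha$, then $A^+=A+\alpha(1-A)$. Thus $A_k$ is nondecreasing for $k\ge k_0$, and grows by a factor of at least $1+25\mu$ while $A_k\le1/2$. Since $A_{k_0}\ge3\delta^2/(4\Delta)$, it reaches $1/2$ within $O(L/\mu)$ iterations, unless the algorithm terminates first.

From then on $\alpha_k\ge\mu$, and (27) gives $V_{k+1}\le(1-\mu)V_k$. On the other hand, (19) gives $V_k\ge F_k\ge3\delta/16$ for $k<N$. In view of (28), only $O(L/\mu)$ further iterations are possible. □

For affine $h$ and an off-center start, the advantage over exact steps can be exponential. Take the disk barrier with $h(x)=-tx_2$, $t\ge2000$, and

$$x^0=\sqrt{(1-1/t)/2}\;(1,1).$$

Here $\Delta\le t$ and $K\le2t$, so algorithm 4.1 takes $O(\log t)$ iterations for fixed $\theta<1$.

Now consider an exact step $v$ from a point within Euclidean distance $1/10$ of $x^0$. At such a point $x_1,x_2\in[0.6,0.81]$ and $f(x)-f^\star\ge t/6$. The Hessian has eigenvalue $2(1+\|x\|_2^2)/\sigma^2$ along $x$ and eigenvalue $2/\sigma$ orthogonal to $x$. Solving the Newton equation in these two directions gives $-2x^Tv\le\sigma$ and $\|v\|_2\ge t\sigma/4$. With $\xi=\alpha\|v\|_2$,

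$$\sigma^+=\sigma-2\alpha x^Tv-\xi^2\le\sigma+\frac{4\xi}t-\xi^2\le\sigma+\frac8{t^2}-\frac{\xi^2}2.$$

Initially $\sigma=1/t$. Over at most $t/300$ steps we therefore have $\sum\xi_k^2\le3/t$ and $\sum\xi_k\le1/10$. By induction the iterates stay in this neighborhood, so exact steps need more than $t/300$ iterations.

### 5.2 Restricted sparse inverse covariance selection

The application in [9, section 5] has the form (1), with variable $X$ in a space of symmetric $p\times p$ matrices with a given sparsity pattern, and

$$g(X)=-\log\det X,\qquad h(X)=\mathbf{tr}(CX)+\psi(X).$$

Here $C$ is the sample covariance. The function $\psi$ constrains some off-diagonal entries to be zero and applies an $\ell_1$-penalty to the others. The barrier is logarithmically homogeneous with $\nu=p$, and $h$ is positively homogeneous.

**Theorem 5** *Suppose the problem has a solution $X^\star$. Let $\kappa$ be the condition number of the correlation matrix of $\Sigma=(X^\star)^{-1}$, and let $X^0$ be diagonal with $X^0_{ii}=1/C_{ii}$. For $\theta\in(0,1)$, algorithm 4.1 started at $X^0$ reaches accuracy $1/16$ in*

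$$O\left(\frac{\sqrt p}{(1-\theta)^2}\log\frac{2p\kappa}{1-\theta}\right)$$

*iterations.*

*Proof* The diagonal is not penalized, so the optimality conditions give $\Sigma_{ii}=C_{ii}$. With homogeneity they also give $h(X)\ge\mathbf{tr}(\Sigma X)$ and $h(X^\star)=p$.

The correlation matrix $T=(X^0)^{1/2}\Sigma(X^0)^{1/2}$ has unit diagonal, so $T\succeq I/\kappa$. Since $h(X^0)=p$,

$$\Delta=-\log\det T\le p\log\kappa.$$

Suppose $f(X)\le f(X^0)$, and let $\zeta_1,\ldots,\zeta_p$ be the eigenvalues of $\Sigma X$. Then

$$\Delta\ge\sum_i(\zeta_i-1-\log\zeta_i)\ge\tfrac12\mathbf{tr}(\Sigma X)-p.$$

Consequently,

$$\|\nabla g(X^0)\|_{X*}\le\|X^{1/2}(X^0)^{-1}X^{1/2}\|_F\le\mathbf{tr}((X^0)^{-1}X)\le\kappa\,\mathbf{tr}(\Sigma X)\le2\kappa(\Delta+p).$$

Thus $L=O(\log(2p\kappa/(1-\theta)))$, and theorem 4 applies. □

For the same starting point and fixed $\theta$, the analysis in [9] gives $O(1+p\log\kappa)$ iterations. Theorem 5 obtains the square-root dependence on $p$ associated with path following, with every step satisfying (3).

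## 6 Conclusion

For a barrier with fixed parameter, a start at the analytic center, $\theta\ge1/2$, and stepsizes in $[0,1]$, formula (4) gives the best iteration bound obtainable from the residual test (3). Exact steps require a number of iterations linear in the initial gap on the hardest problems. A fixed positive tolerance reduces this to a cube root when the direction of the residual is controlled. Logarithmic bounds are possible for affine and homogeneous problems, but the disk example excludes them in general.

We have not optimized the constants or tested algorithm 4.1 numerically, and its stepsizes are conservative. Two questions about the bounds remain open: the correct dependence on $\theta$ as $\theta\to0$, and whether the factor $\nu^{1/6}$ is necessary when steps may leave the Dikin ellipsoid.
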